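# Noise and Feedback: A Short Proof of Kernel Extraction Beyond IID Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the extraction theorem of Rabel and Runge: the kernel of a local causal graph is identifiable from non-IID data if the graph recurs in a backdoor-free family of embeddings. We condition on all noise outside one copy of the graph. The rest of the model then acts as a deterministic feedback rule, and one Bayesian recursion yields conditional kernels that are valid under every such rule. The argument covers the multi-level theorem on standard Borel spaces. It needs no c-components, graphical separation or densities. The companion theorem on query identification follows in a few more lines.

## 1 Introduction

Learning from data rests on repetition. When data are not IID, what repeats is often only a small group of mechanisms, in surroundings that change from one occurrence to the next. Rabel and Runge [11] build a theory of causal identification on this observation. Its link between model and data is their extraction theorem [11, Thm. 1]. It says that the input–output kernel of a recurring group is identifiable if no hidden member of the group reaches one of its inputs through the surroundings.

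The purpose of this paper is to prove that theorem by elementary means. The difficulty is feedback. An output may pass through the surroundings and return as an input, while hidden variables tie early outputs to late ones. Simply conditioning on all inputs then gives the wrong kernel.

The original proof handles this in three stages. It shows that each embedded copy is a union of c-components of its ancestral graph. It compares the one-node factors of a c-component with those of the ambient graph, by a four-case induction that tracks hidden variables both inside and outside the component [11, Lemma B.17]. Finally, it treats variables shared by all copies by refactorizing their ancestors and duplicating nodes [11, Lemma C.3].

### 1.1 Conditioning on the Outside Noise

Write every variable as a function of its parents and an independent noise. Let $U$ collect the noises of one copy of the group, and let $\xi$ collect all others. Each output is a function of $U$ and earlier inputs. Backdoor-freeness ensures that each input is a function of $\xi$ and earlier *observed* outputs.

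Once $\xi$ is known, a new input therefore carries no new information. The conditional law of $U$ changes only when an output is seen, and the update involves only the group's own mechanisms. So the law of the next output given the history is the same in all surroundings. This includes the surroundings that hold all inputs constant, and those define the kernel we want. A variable shared by all copies is just one more input.

### 1.2 Contributions and Content

**The contribution is this reduction, which removes all three stages above in favor of one substitution argument and one short induction.** The conditional laws of hidden variables outside the copy are never computed, and the single-level and multi-level cases have the same proof.

We recall models in §2 and state the feedback lemma in §3. The extraction theorem is in §4 and the query theorem in §5. The appendix contains all proofs. We use the definitions of [11] but none of its results.

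Like [11], we set estimation and observational support aside. The almost-sure clause of the multi-level statement depends on this, in both proofs. We state the convention explicitly (4.7) and examine it in §D.

### 1.3 Related Literature

For IID data, Tian and Pearl [14] express the kernel of a c-component as a product of observed conditionals. The same product appears in Robins' g-formula [12]. Dawid and Didelez [4, Thm. 6.1] and Dawid and Constantinou [3, Thm. 5.1] show that sequential randomization makes such conditionals stable across regimes. Apart from [11], these are the closest causal results.

For continuous variables the choice of versions matters [6]. Common versions can be obtained from Forré's global Markov property for kernels [5]; see also [2]. That route requires the Markov property and a separation argument in the ambient graph, and we need neither.

Our Lemma 3.3 is not new in substance. It is the classical fact that a Bayesian filter does not depend on the control policy ([13], [1, §10.3]), here for a hidden state that never changes. A similar recursion occurs inside the original proof [11, Rmk. B.15]. The picture of two parties exchanging messages is familiar from combs [7] and communication protocols [10]. From [11] we keep the choice of one data-set per output, and the removal of finitely many copies in the multi-level case.

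## 2 Models and Observations

### 2.1 Preliminaries

All value spaces are standard Borel, all maps are measurable, and all kernels are probability kernels. We suppress inclusions between value spaces. The product of kernels is $(\lambda\otimes\kappa)(s;dy,du)=\lambda(s;dy)\,\kappa(s,y;du)$. We use three textbook facts.

- **(R) Randomization** [8, Lemma 2.22]. Every kernel $\kappa$ is *represented* by a map $g$: for $\eta$ uniform on $[0,1]$ and every $s$, the variable $g(s,\eta)$ has law $\kappa(s)$.
- **(D) Disintegration** [9, Thm. 1.25]. Every kernel from $S$ to $T\times T'$ equals $\lambda\otimes\kappa$ at every $s\in S$, where $\lambda$ is its first marginal and $\kappa$ is a kernel from $S\times T$ to $T'$.
- **(C) Conditioning** [8, Thm. 5.4]. If $\operatorname{Law}(U\mid\mathcal F)=\pi$ and $H$ is $\mathcal F$-measurable, then $\operatorname{Law}(\phi(H,U)\mid\mathcal F)$ is the image of $\pi$ under $\phi(H,\cdot)$.

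### 2.2 Model and Realization

**Definition 2.1 (Model).** A model consists of a directed acyclic graph on a countable set $I$, called the $I$-graph, and a kernel $f_i$ for each $i\in I$, from the values of the parents $\operatorname{Pa}(i)$ to the value of $i$. Each index counts as its own ancestor and has finitely many ancestors (*finite past*).

The *shallow distribution* $P$ is the law of $(V_i)_{i\in I}$ whose marginal on each finite ancestrally closed set is the product of its kernels $f_i$ in causal order.

Choose any maps $g_i$ representing the $f_i$, and independent uniform noises $\eta_i$. By finite past, the equations

$$V_i=g_i(V_{\operatorname{Pa}(i)},\eta_i)\tag{1}$$

have a unique solution. It has law $P$, because $\eta_i$ is independent of the variables at non-descendants of $i$. We call such a solution a *realization*.

**Definition 2.2 (Observations).** A non-random set $I_{\rm obs}\subset I$ is observed. The data are $\mathcal D=(V_i)_{i\in I_{\rm obs}}$, and the *realized world* is $P^{\mathcal D}=P(\,\cdot\mid\mathcal D)$.

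In [11], $I_{\rm obs}$ is an increasing union of finite viewports. Conditions there that a count tends to infinity become "infinitely many" here.

## 3 Structured Kernels

### 3.1 Local Graphs

**Definition 3.1 (Local Graph).** A local graph $\mathcal G$ is a finite directed acyclic graph whose node set $N$ is partitioned into *proper*, *pinned* and *external* nodes. The last two kinds are called *outer*. Every edge ends at a proper node. Each proper node $n$ carries a kernel $\mu^n$ from the values of its parents to its own value. Each pinned node $n$ carries an index $i^n\in I$.

Pinned nodes stand for variables shared by all copies of $\mathcal G$. The *single-level* case is the one without pinned nodes.

**Definition 3.2 (Structured Kernel).** Let $L\subset N$ be a set of latent nodes, none of them external. Given values $x$ of all outer nodes, draw the proper nodes from their kernels in causal order. Then $\mu(\mathcal G,L)_x$ is the joint law of the proper nodes outside $L$.

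Appending $[c]$ to a kernel means fixing the values of the pinned nodes in $L$ at $c$. In the notation of [11], $\mu(\mathcal G,L)[c]$ is $\mu(G^{\rm obs}(\mathcal G),L)$ with point masses at $c$ substituted for the placeholders $\delta_i$.

### 3.2 Kernels under Feedback

The next lemma describes a system with hidden state $U$, inputs $X_k$ and outputs $Y_k$. Its kernels are chosen before the rule that produces the inputs.

**Lemma 3.3 (Feedback).** *Given a probability measure $\pi_0$ and maps $F_1,\dots,F_m$, there are kernels $A_1,\dots,A_m$ with the following property. Let $U\sim\pi_0$ be independent of a random element $\xi$, and suppose that for every $k$*

$$X_k\text{ is a function of }(\xi,Y_{<k}),\qquad Y_k=F_k(X_{\le k},U).$$

*Then, writing $H_k=(X_{\le k},Y_{<k})$ for the history,*

$$\operatorname{Law}(Y_k\mid \xi,Y_{<k})=A_k(H_k).\tag{2}$$

## 4 Extraction from Data

We work with the multi-level definitions of [11, §D.1] throughout.

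### 4.1 Families of Embeddings

**Definition 4.1 (Embeddings).** An embedding of $\mathcal G$ is an injection $\psi:N\to I$ such that:

1. For each proper $n$, the parents of $\psi(n)$ are exactly the images of the parents of $n$, and $f_{\psi(n)}=\mu^n$ with arguments matched accordingly.
2. For each pinned $n$, $\psi(n)=i^n$.

We call the images of proper nodes *proper indices*. A *family* $\{\psi_j\}_{j\in J}$ of embeddings must satisfy *freeness*: the map $j\mapsto\psi_j(n)$ is injective for every proper $n$.

**Definition 4.2 (Ancestral Structure).** An ancestral structure $\mathcal A$ is a set of arrows $p\rightsquigarrow n$, from proper to external nodes, whose addition leaves $\mathcal G$ acyclic. It is *valid* for $\psi$ if the following holds for all proper $p$ and external $n$. Whenever the $I$-graph has a directed path from $\psi(p)$ to $\psi(n)$ that uses no image of an edge of $\mathcal G$, the arrow $p\rightsquigarrow n$ is in $\mathcal A$.

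**Definition 4.3 (Backdoor-Freeness).** A family, together with $L\subset N$ and an ancestral structure $\mathcal A$, is backdoor-free if:

- (a) $\psi_j(N\setminus L)\subset I_{\rm obs}$ for infinitely many $j$;
- (b) $\mathcal A$ is valid for every $\psi_j$;
- (c) $L$ contains no external node, and no arrow of $\mathcal A$ starts in $L$.

**Remark 4.4 (Unused Hypotheses).** In [11], models also carry a group action, families are anchored and equivariant, and $L$ and $\mathcal A$ are minimal. Omitting these requirements only enlarges the class of families covered.

### 4.2 Notions of Identifiability

**Definition 4.5 (Direct Identifiability).** A data-set consists of finite tuples $W^j$, $Y^j$ and $C$ of model variables, where $C$ does not depend on $j$ and may be hidden. It is *valid* if $(W^j,Y^j)$ is fully observed for infinitely many $j$, and each entry of $Y^j$ sits at distinct indices for distinct $j$.

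A kernel $A[c]=A(c,\cdot)$ is *directly identifiable* if, on some valid data-set, every $\operatorname{Law}(W^j,Y^j\mid C=c)$ has the form $\lambda_j[c]\otimes A[c]$. Equivalently,

$$\operatorname{Law}(Y^j\mid C,W^j)=A(C,W^j)\quad\text{for all }j.\tag{3}$$

Known interventions and point masses at observed values also count as directly identifiable.

**Definition 4.6 (Identifiability).** A kernel is *identifiable* if it is uniquely computable from finitely many directly identifiable kernels. Admissible computations include the *regular* functionals, which are finite combinations of products, marginalizations, disintegrations and reorderings.

A kernel $\mu[c]$ that depends on the value of pinned variables $C$ is *$\delta_i$-identifiable* if $\mu[C]$ equals some identifiable kernel $P^{\mathcal D}$-almost surely.

**Convention 4.7 (Estimation and Support).** A directly identifiable kernel, taken at the realized value of $C$, counts as determined by $\mathcal D$. Computations are assumed to stay within observational support. This is how [11] reads its definitions; see its Ass. 2.23, its §D.3, and the end of the proof of its Thm. 1 in §D.4.

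### 4.3 Identifiability from Embeddings

We need only one fact about paths in the $I$-graph.

**Lemma 4.8 (Inputs).** *Let $\mathcal A$ be valid for an embedding $\psi$, and suppose that no proper index is an ancestor of a pinned index. In any realization, let $\xi$ collect the noises at all indices that are not proper. Then for every outer node $n$, the variable $V_{\psi(n)}$ is a function of $\xi$ and of the $V_{\psi(p)}$ with $p\rightsquigarrow n$.*

For a backdoor-free family, order $N$ so that all edges and arrows point forward. Put the pinned nodes first, which is possible because nothing points to them. Let $n_1<\dots<n_m$ be the proper nodes outside $L$. The *$k$-th block* consists of the outer nodes between $n_{k-1}$ and $n_k$, or before $n_1$ if $k=1$. We write $x_k$ for its value.

**Theorem 1 (Extraction; Rabel and Runge).** *For every backdoor-free family, $\mu(\mathcal G,L)$ is $\delta_i$-identifiable. In the single-level case it is identifiable. Explicitly, there are directly identifiable kernels $A_1,\dots,A_m$ such that, for every $x$,*

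$$\mu(\mathcal G,L)_x(dy_1,\dots,dy_m)=\prod_{k=1}^m A_k(x_{\le k},y_{<k};dy_k).\tag{4}$$

**Example 4.9 (One Feedback Loop).** Let a hidden proper node be a parent of $n_1$ and $n_2$. Let $n$ be external, with $n_1\rightsquigarrow n\to n_2$. The right side of (4) is $A_1(dy_1)\,A_2(x,y_1;dy_2)$, and integrating out $y_1$ gives the inner integral of the frontdoor formula. The route from $n_1$ to $n$ may be different in every copy.

## 5 Queries and Prediction

A query is a single copy of a local graph that feeds back neither into its own inputs nor into the data. We use the definition in [11, Def. E.2].

**Definition 5.1 (Structured Query).** A structured query is an embedding $\psi$ together with a set $Q$ of proper nodes. We require that $\mathcal A=\emptyset$ is valid, and that a non-external node is pinned exactly when its image is an ancestor of an observed index. The *target* is the conditional law under $P^{\mathcal D}$ of $V_{\psi(Q)}$ given the external variables.

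**Theorem 2 (Query Identification; Rabel and Runge).** *For a structured query, let $L$ consist of the pinned nodes and the proper nodes outside $Q$. Suppose that $\mu(\mathcal G,L)=\Phi[\mu_1,\dots,\mu_r]$, where $\Phi$ is regular and every $\mu_s$ is $\delta_i$-identifiable. Then $\mu(\mathcal G,L)$ is $\delta_i$-identifiable and the target is identifiable.*

## 6 Conclusion

Backdoor-freeness means that the inputs of a local graph respond to it only through its observed outputs. After conditioning on the outside noise, all copies become one system run under different feedback rules, and the structured kernel is that system run with constant inputs. Extraction then follows from the independence of a Bayesian filter from the feedback rule.

## References

[1] D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, 1978.

[2] L. Chen. Notes on Forré's notion of conditional independence and causal calculus for continuous variables. arXiv:2603.24333, 2026.

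[3] A. P. Dawid and P. Constantinou. A formal treatment of sequential ignorability. *Statistics in Biosciences*, 6:166–188, 2014. arXiv:1307.1077.

[4] A. P. Dawid and V. Didelez. Identifying the consequences of dynamic treatment strategies: A decision-theoretic overview. *Statistics Surveys*, 4:184–231, 2010.

[5] P. Forré. Transitional conditional independence. arXiv:2104.11547, 2021.

[6] R. D. Gill and J. M. Robins. Causal inference for complex longitudinal data: The continuous case. *Annals of Statistics*, 29(6):1785–1811, 2001.

[7] B. Jacobs, A. Kissinger, and F. Zanasi. Causal inference by string diagram surgery. arXiv:1811.08338, 2018.

[8] O. Kallenberg. *Foundations of Modern Probability*. Springer, first edition, 1997.

[9] O. Kallenberg. *Random Measures, Theory and Applications*. Springer, 2017.

[10] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

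[11] M. Rabel and J. Runge. Symmetries and causality: Causal effect identification beyond IID data. arXiv:2609.03697, 2026. Numbering refers to the September 2026 version.

[12] J. M. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 7:1393–1512, 1986.

[13] C. Striebel. Sufficient statistics in the optimum control of stochastic systems. *Journal of Mathematical Analysis and Applications*, 12:576–592, 1965.

[14] J. Tian and J. Pearl. A general identification condition for causal effects. In *AAAI*, pages 567–573, 2002.

## Reading Guide to the Appendix

The whole proof of Thm. 1 is in §A and §B. Thm. 2 is proved in §C. Neither proof uses §D.

## A Details on Structured Kernels

*Proof of Lemma 3.3.* We define $A_k$ and auxiliary kernels $\pi_k$ recursively. Given $h_k=(x_{\le k},y_{<k})$, draw $u$ from $\pi_{k-1}(h_{k-1},y_{k-1})$, or from $\pi_0$ if $k=1$. The law of the pair $(F_k(x_{\le k},u),u)$ is a kernel in $h_k$. By (D), write it as $A_k\otimes\pi_k$. This construction uses only $\pi_0$ and the $F_k$.

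Now take random variables as in the lemma, and let $\mathcal F_k=\sigma(\xi,Y_{\le k})$. We show by induction that

$$\operatorname{Law}(U\mid\mathcal F_k)=\pi_k(H_k,Y_k).$$

For $k=0$ the right side is $\pi_0$, and the claim is the independence of $U$ and $\xi$. Assume it for $k-1$. The history $H_k$ is $\mathcal F_{k-1}$-measurable, so (C) gives

$$\operatorname{Law}(Y_k,U\mid\mathcal F_{k-1})=(A_k\otimes\pi_k)(H_k).$$

The first marginal of this identity is (2). Moreover, for $E\in\mathcal F_{k-1}$ and measurable sets $B,B'$,

$$
\begin{aligned}
\Pr(E,\,Y_k\in B,\,U\in B')
&=\mathbb E\Big[1_E\int_B\pi_k(H_k,y;B')\,A_k(H_k;dy)\Big]\\
&=\mathbb E\big[1_E\,1_B(Y_k)\,\pi_k(H_k,Y_k;B')\big],
\end{aligned}
$$

where the second equality uses (2) and (C). The events $E\cap\{Y_k\in B\}$ are closed under intersection and generate $\mathcal F_k$. This completes the induction. ∎

## B Details on the Extraction of Structured Kernels

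*Proof of Lemma 4.8.* Expand $V_{\psi(n)}$ by substituting (1) repeatedly, but leave variables at proper indices unexpanded. By finite past this terminates. The result involves only $\xi$ and those proper variables $V_{\psi(p)}$ from which a directed path leads to $\psi(n)$ without meeting another proper index.

If $n$ is pinned, there is no such path by hypothesis. If $n$ is external, such a path uses no image of an edge of $\mathcal G$, because those all end at proper indices. Validity then gives $p\rightsquigarrow n$. ∎

*Proof of Theorem 1.*

**Step 1 (Constant inputs).** By (R), choose a map $g^n$ representing each $\mu^n$. Given outer values $x$ and a tuple $u$ of noises, solve the local equations

$$v_n=g^n(v_{\operatorname{Pa}(n)},u_n),\qquad n\text{ proper}.\tag{5}$$

Edges point forward, so the solution at $n_k$ has the form $F_k(x_{\le k},u)$. Let $A_1,\dots,A_m$ be the kernels of Lemma 3.3 for these maps, with $\pi_0$ the uniform law of the noise tuple.

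Apply the lemma with $\xi$ constant and $X_k=x_k$. Then $(Y_1,\dots,Y_m)$ has law $\mu(\mathcal G,L)_x$, and (2) lists its successive conditional laws. Their product is (4).

**Step 2 (Embedded inputs).** The pinned indices have finitely many ancestors. By freeness, only finitely many $\psi_j$ send a proper node to one of them. Discard these $j$, and fix any remaining one.

Take a realization with $g_{\psi_j(n)}=g^n$ for all proper $n$. Let $U$ collect the noises at the proper indices of $\psi_j$, and let $\xi$ collect all others. Let $X^j_k$ and $Y^j_k$ be the variables at the images of the $k$-th block and of $n_k$. Since $\psi_j$ is an embedding, the proper variables solve (5). Hence $Y_k^j=F_k(X^j_{\le k},U)$.

Suppose that $p\rightsquigarrow n$ with $n$ in the $k$-th block. Then $p<n<n_k$, and $p\notin L$ by backdoor-freeness. So $p$ is one of $n_1,\dots,n_{k-1}$. By Lemma 4.8, $X_k^j$ is therefore a function of $(\xi,Y^j_{<k})$.

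Lemma 3.3 now applies. Conditioning (2) on the history $H_k^j=(X^j_{\le k},Y^j_{<k})$ gives

$$\operatorname{Law}(Y_k^j\mid H_k^j)=A_k(H_k^j).\tag{6}$$

This is a property of $P$ alone, so it does not matter that the realization depended on $j$.

**Step 3 (Data-sets).** Write $H^j_k=(C,W^j_k)$, where $C$ collects the variables at the pinned nodes in $L$. It does not depend on $j$. All entries of $(W_k^j,Y_k^j)$ belong to nodes outside $L$, so they are observed for infinitely many of the remaining $j$. The indices of $Y_k^j$ are distinct by freeness. Thus the data-set is valid, and (6) is (3). Each $A_k[c]$ is directly identifiable, and by (4) their product is $\mu(\mathcal G,L)[c]$.

If $C$ is empty, in particular in the single-level case, this finishes the proof. In general, each $A_k[C]$ is determined by $\mathcal D$ (Convention 4.7), and hence so is their product. So $\mu(\mathcal G,L)[C]$ equals one identifiable kernel $P^{\mathcal D}$-almost surely. ∎

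## C Details on Query Identification

*Proof of Theorem 2.* Let $C$ and $W$ be the pinned and the external variables of the query. Each $\mu_s$, evaluated at its pinned variables, equals an identifiable kernel $\nu_s$ almost surely under $P^{\mathcal D}$. So $\nu=\Phi[\nu_1,\dots,\nu_r]$ is identifiable, and $\mu(\mathcal G,L)[C]=\nu$ almost surely under $P^{\mathcal D}$.

In a realization, split the noises into $U$ at the proper indices and $\xi$ elsewhere. No proper index is an ancestor of an observed index, so $\mathcal D$ is a function of $\xi$. Pinned indices are ancestors of observed ones, so no proper index is an ancestor of a pinned index either. By Lemma 4.8 with $\mathcal A=\emptyset$, both $C$ and $W$ are functions of $\xi$.

The local equations compute $V_{\psi(Q)}$ from $(C,W,U)$, and $U$ is independent of $\xi$. By (C),

$$\operatorname{Law}(V_{\psi(Q)}\mid\xi)=\mu(\mathcal G,L)[C]_W=\nu_W.$$

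The right side depends only on $(\mathcal D,W)$, so it also equals $\operatorname{Law}(V_{\psi(Q)}\mid\mathcal D,W)$. Thus the target is $\nu$. ∎

## D Details on the Estimation Convention

Equations (4) and (6) do not depend on Convention 4.7. The almost-sure clause of $\delta_i$-identifiability does, and without some such convention it is false.

**Example D.1 (Arguments Seen Only Once).** Let $C=(C_t)_{t\in\mathbb Z}$ be a single hidden variable with independent uniform coordinates. For each $t$, observe $W_t=t$ and $Y_t\sim\operatorname{Bernoulli}(C_{W_t})$. The graph $C\to Y\leftarrow W$, with $C$ pinned and $W$ external, recurs in a backdoor-free family. Its kernel is $\mu[c]_t=\operatorname{Bernoulli}(c_t)$. Given $\mathcal D$, each $C_t$ has density $2p$ or $2(1-p)$ on $[0,1]$. So $\mu[C]_t$ is not $P^{\mathcal D}$-almost surely constant for any $t$.

When the arguments have limiting frequencies, the convention can be proved. Consider a sequence $j_1,j_2,\dots$ of members with $\psi_{j_s}(N\setminus L)\subset I_{\rm obs}$. Call it *spaced* if the proper indices of each member avoid the ancestors of the pinned indices and of the images of all earlier members. Spaced sequences exist, because finite past and freeness exclude only finitely many candidates at each stage.

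**Lemma D.2 (Recovery).** *Fix $k$ and a spaced sequence, and write $(W_s,Y_s)=(W_k^{j_s},Y_k^{j_s})$. Suppose there is a kernel $\lambda$ such that, for each bounded measurable $\phi$,*

$$\frac1r\sum_{s\le r}\phi(C,W_s)\longrightarrow\int\phi(C,w)\,\lambda(C;dw)\quad\text{almost surely.}$$

*Then $\lambda(C)\otimes A_k[C]$ is almost surely a function of $\mathcal D$. In particular, the data determine $A_k[C]$ up to a $\lambda(C)$-null set.*

*Proof.* In the realization used for $j_s$ in Step 2, the variables of all earlier members are functions of $\xi$. So (2) gives

$$\operatorname{Law}(Y_s\mid C,W_{\le s},Y_{<s})=A_k(C,W_s).$$

For measurable $B$, the variables $1_B(W_s,Y_s)-\int 1_B(W_s,y)\,A_k(C,W_s;dy)$ are therefore bounded martingale differences. Their averages tend to zero almost surely. Hence the observed frequency of $B$ converges to $(\lambda(C)\otimes A_k[C])(B)$. Letting $B$ range over a countable generating algebra determines this measure. ∎
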